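# The minimax network regret of distributed online optimization on time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the smallest worst-case network regret of $n$ agents who communicate over a sequence of directed graphs for $T$ rounds. Each cost of agent $i$ is the sum of $\frac{\mu_i}{2}\|z\|^2$ and a convex $L_i$-Lipschitz function. For every graph sequence known in advance, and in dimension at least $nT$, we show that the minimax regret is exactly the value of an explicit convex program. A push-sum algorithm attains this value. In every fixed dimension, if information crosses persistent paths with delay $o(t)$, the coefficient of $\ln T$ is given by an isotonic regression of the ratios $L_i/\mu_i$ on the network. For uniformly strongly connected sequences it equals $(\sum_iL_i)^2/(2\sum_i\mu_i)$, whatever the topology. On such sequences this coefficient can be attained without knowledge of the graphs, by agents who know their out-degrees and the ratio $\sum_iL_i/\sum_i\mu_i$. With only $o(\ln T)$ rounds of communication, the coefficient is that of isolated agents.

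## I. INTRODUCTION

In distributed online optimization, the agents of a network make decisions repeatedly, receive private cost functions, and exchange messages with their neighbours. Two measures of performance are in use. The *network regret* charges each cost at the decision of the agent who received it. The *individual regret* of an agent charges all the costs at that agent's decision. In both cases the benchmark is the best decision common to all agents and all times.

Akbari, Gharesifard, and Linder [1] adapted the push-sum protocol [2], [3] to this setting. They consider $\mu$-strongly convex costs, subgradient bounds $L_i$ with sum $L$, and uniformly strongly connected digraphs. Their Theorem 5.3 bounds the network regret by

$$\tilde C_1+\tilde C_2(1+\ln T)+\tilde C_3(1+\ln T)^2 .$$

The guarantees on these constants are exponential in the number of agents, with the exception of a few terms, among them a summand $L^2/(2n\mu)$ of $\tilde C_2$. They bound the individual regret through the network regret, and they leave the improvement of the bounds as future work.

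There is an elementary benchmark for any such improvement. Agents who never communicate, and who each run online gradient descent [5], have network regret at most $\sum_iL_i^2(1+\ln T)/(2\mu)$. This can exceed $L^2(1+\ln T)/(2n\mu)$ by a factor close to $n$. The question is therefore how much a given sequence of graphs can gain over isolation. This paper answers it.

The closest earlier results are the exact solutions of the game with one agent, by Takimoto and Warmuth [6] for quadratic costs and by Abernethy, Bartlett, Rakhlin, and Tewari [7] for strongly convex costs. Our program reduces to the game of [6] when $n=1$, and our quadratic potential extends the one used there. For networks, logarithmic upper bounds on weight-balanced digraphs are given in [4]. Wan et al. [8] prove upper and lower bounds for the individual regret that match up to a factor $\ln n$, in the worst case over fixed undirected graphs with a given spectral gap; see [9] for an extension to delayed feedback. Cooperative learning with convex costs and asynchronous agents is studied in [10], [11]. We know of no earlier determination of the minimax network regret for strongly convex costs on a given network.

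*Statement of contributions:* Our results concern costs that are the sum of $\frac{\mu_i}{2}\|z\|^2$ and a convex $L_i$-Lipschitz function.

1. For every known sequence of digraphs and every horizon, a push-sum algorithm guarantees the value of a convex program whose variables are learning rates. In dimension at least $nT$, no algorithm does better, even with randomization and unlimited messages (Theorem 5.2). No connectivity is assumed.
2. In every dimension, we find the coefficient of $\ln T$ whenever delays along persistent paths are $o(t)$. We also show that $o(\ln T)$ rounds of communication do not improve the coefficient of isolated agents (Theorem 5.7).
3. On uniformly strongly connected sequences with $\mu_i=\mu$, the optimal coefficient is the summand $L^2/(2n\mu)$ of [1]. Agents who know their out-degrees and the ratio $L/(n\mu)$ can attain it. They can also come within any fixed factor larger than one of it while keeping every individual regret $O(\ln T)$ (Theorem 5.9).

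The idea behind these results is that the scalar weight of push-sum can be read as *curvature*. An agent with small subgradients has curvature to spare, and can pass it to an agent with large ones. The cuts that obstruct this transport yield the worst-case costs. We do not determine the minimax individual regret.

*Organization:* Section II collects the tools we use, and Section III defines the problem. Section IV describes the algorithm. Section V states and proves the results, and Section VI illustrates them on sensor networks. Section VII concludes.

## II. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $s^+=\max\{s,0\}$. A nonnegative matrix is column stochastic if each of its columns sums to one. Constants in $O(\cdot)$ do not depend on $T$, the dimension, or the choice of costs. They may depend on the other parameters of the problem.

*Graph theory:* We consider digraphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$, $t\ge1$, on $\mathcal V=\{1,\dots,n\}$, with a self-loop at each vertex. The out-degree $d_i^{\rm out}(t)$ counts the self-loop. The sequence is *$B$-strongly connected*, or uniformly strongly connected, if the union of $\mathcal G(kB+1),\dots,\mathcal G((k+1)B)$ is strongly connected for every $k\ge0$.

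*Circulations:* Give each arc of a finite digraph a finite nonnegative lower bound, and a possibly infinite capacity that is at least this bound. Hoffman's theorem [12] states that a circulation respecting the bounds exists if and only if, for every vertex set $X$, the lower bounds of the arcs leaving $X$ sum to at most the total capacity of the arcs entering $X$.

*Estimation:* Let $\theta$ have density $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$. Consider an observation with finitely many values, whose probabilities are positive and smooth in $\theta$. If its Fisher information is at most $I$ for all $\theta$, then the van Trees inequality [13] gives

$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{I+\pi^2/\eta^2}\tag{1}$$

for every estimator $\hat\theta$. A sign in $\{-1,1\}$ with mean $\theta/s$, where $s>\eta$, has Fisher information $1/(s^2-\theta^2)$.

## III. PROBLEM STATEMENT

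In round $t$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and then receives a cost $f_i^t$. It then sends messages along the edges of $\mathcal G(t)$. The network regret, and the individual regret of agent $j$, are

$$R(T)=\sum_{t=1}^T\sum_{i=1}^nf_i^t(z_i(t))-\min_{z\in\mathbb R^d}\sum_{t=1}^T\sum_{i=1}^nf_i^t(z),$$

$$R^j(T)=\sum_{t=1}^T\sum_{i=1}^nf_i^t(z_j(t))-\min_{z\in\mathbb R^d}\sum_{t=1}^T\sum_{i=1}^nf_i^t(z).$$

An *event* is a pair $a=(i,t)$ with $1\le t\le T$. We write $f_a$ and $z_a$ for its cost and decision. We write $(k,t)\to(i,t+1)$ if $(k,i)\in\mathcal E(t)$, and let $\prec$ be the transitive closure of $\to$. Thus $b\prec a$ means that news of $f_b$ can arrive before $z_a$ is chosen. In a $B$-strongly connected sequence,

$$(k,t)\prec(i,t+nB)\quad\text{for all }k,i\in\mathcal V.\tag{2}$$

Indeed, $nB$ consecutive rounds contain $n-1$ complete periods, and news reaches a new agent in each period until it has reached everyone.

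A *past* is a nonempty set $P$ of events such that $b\prec a$ and $a\in P$ imply $b\in P$. Its *frontier* $\partial P$ consists of the events of $P$ that precede no event of $P$. Because of the self-loops, a frontier contains at most one event of each agent.

An *algorithm* chooses each $z_a$ as a measurable function of the costs $\{f_b:b\prec a\}$ and of a shared random seed. It may depend on the whole graph sequence, on $T$, and on the parameters of the cost class. The minimax network regret is

$$R^*(T)=\inf_{\text{algorithms}}\ \sup_{\text{costs}}\ \mathbb E\,R(T),$$

where the supremum is over fixed cost sequences satisfying Assumption 5.1 below. This definition allows identifiers, unlimited messages, and access to entire cost functions. Our upper bounds use only the subgradient of each cost at its owner's decision.

## IV. A PUSH-SUM ALGORITHM THAT TRANSPORTS CURVATURE

Let $\mu_i>0$ be the curvature of agent $i$, and let $m=\sum_i\mu_i$. The algorithm has three families of parameters:

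- learning rates $\alpha_i(t)>0$;
- injections $r_i(t)$;
- column stochastic matrices $A(t)$, with $A_{ik}(t)=0$ unless $(k,i)\in\mathcal E(t)$.

Put

$$c_i(t)=\frac{\mu_i}{1+\mu_i\alpha_i(t)}<\min\Big\{\mu_i,\frac1{\alpha_i(t)}\Big\}.$$

Starting from $x_i(0)=0$, $y_i(0)=0$, and $A(0)=I$, agent $i$ computes

$$\begin{aligned}
w_i(t)&=\sum_kA_{ik}(t-1)\,x_k(t-1),\\
y_i(t)&=\sum_kA_{ik}(t-1)\,y_k(t-1)+r_i(t),\\
z_i(t)&=\frac{w_i(t)}{(1+\mu_i\alpha_i(t))\,(y_i(t)-c_i(t))},\\
x_i(t)&=w_i(t)+\mu_iz_i(t)-g_i(t),
\end{aligned}\tag{3}$$

where $g_i(t)$ is a subgradient of $f_i^t$ at $z_i(t)$. Each message consists of one vector and one scalar. We call the parameters *admissible* if

$$r_i(t)\ge c_i(t),\qquad y_i(t)\ge\frac1{\alpha_i(t)},\qquad\sum_{t=1}^T\sum_{i=1}^nr_i(t)\le mT.\tag{4}$$

For any matrices $A(t)$, the choice $r_i(t)=\mu_i$, $\alpha_i(t)=1/y_i(t)$ is admissible for all $T$. It gives the usual push-sum ratio $z_i(t)=w_i(t)/y_i(t)$. The weight $y_i(t)$ is then the amount of curvature that agent $i$ holds.

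## V. MAIN RESULT

We first specify the costs.

**Assumption 5.1:** For all $i$ and $t$, we have $f_i^t(z)=\frac{\mu_i}{2}\|z\|^2+h_i^t(z)$, where $h_i^t:\mathbb R^d\to\mathbb R$ is convex and $L_i$-Lipschitz, and $\mu_i,L_i>0$.

This class contains regularized Lipschitz losses, as well as the costs $\frac{\mu_i}2\|z-q\|^2$ with $\|q\|\le L_i/\mu_i$. We write $L=\sum_iL_i$ and $\ell_i=L_i/\mu_i$. For an event $a=(i,t)$ we put $L_a=L_i$, $\mu_a=\mu_i$, $\alpha_a=\alpha_i(t)$, and $c_a=c_i(t)$. For a set $P$ of events, $\mu(P)=\sum_{a\in P}\mu_a$.

Define

$$V(T)=\min_{\alpha>0}\Big\{\frac12\sum_aL_a^2\alpha_a\ :\ F_P(\alpha)\le mT\text{ for every past }P\Big\},\tag{5}$$

where

$$F_P(\alpha)=\sum_{a\in\partial P}\frac1{\alpha_a}+\sum_{a\notin P}\frac{\mu_a}{1+\mu_a\alpha_a}.$$

The program is convex, and it is strictly feasible for large $\alpha$. Every event lies on some frontier, so feasible points satisfy $\alpha_a\ge1/(mT)$. Hence the minimum is attained.

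**Theorem 5.2: (Exact minimax network regret):** *Consider any sequence of digraphs, any horizon $T$, and costs satisfying Assumption 5.1.*

*(i) In every dimension, algorithm (3), with suitable parameters depending on the graph sequence and on $T$, guarantees $R(T)\le V(T)$.*

*(ii) If $d\ge nT$, then $R^*(T)=V(T)$. The lower bound already holds for the costs $\frac{\mu_i}2\|z-q\|^2$ with $\|q\|=\ell_i$.*

We make two remarks before the proof. First, the constraint for $P$ can be rewritten as

$$\sum_{a\in\partial P}\frac1{\alpha_a}\le\mu(P)+\sum_{a\notin P}(\mu_a-c_a).\tag{6}$$

Up to the nonnegative correction on the right, the events of a frontier must share the curvature generated in their past. The rates $\alpha_i(t)=1/(\mu_it)$ of isolated agents always satisfy (6). For $n=1$ and $\mu_1=1$, all the constraints are tight for $\alpha_T=1/T$, $\alpha_{t-1}=\alpha_t+\alpha_t^2$, which is the recursion of [6].

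Second, we do not adopt Assumption 5.1 of [1] literally, because its two parts conflict. It requires $L_i$-bounded subgradients, together with $\mu$-strong convexity on a ball whose radius, given by equation (19) there, exceeds $2L/\mu$. Strong convexity on such a ball forces a subgradient of norm greater than $2L$. Remark 5.10 relates our results to the hypotheses that the proofs in [1] actually use.

### A. Proof of the main result

The proof consists of a regret bound for (3), a construction of admissible parameters, and a construction of hard costs.

**Lemma 5.3:** *Under Assumption 5.1, algorithm (3) with admissible parameters satisfies $R(T)\le\frac12\sum_aL_a^2\alpha_a$.*

*Proof:* Let $p_a=\mu_az_a-g_a$. Then $-p_a$ is a subgradient of $h_a$ at $z_a$, so $\|p_a\|\le L_a$. For every $u$,

$$f_a(z_a)-f_a(u)\le\tfrac{\mu_a}2\big(\|z_a\|^2-\|u\|^2\big)-p_a^\top(z_a-u).$$

Summing over $a$ and maximizing over $u$, we obtain

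$$2R(T)\le\sum_a\big(\mu_a\|z_a\|^2-2p_a^\top z_a\big)+\frac{\|\sum_ap_a\|^2}{mT}.\tag{7}$$

Let $\Phi(t)=\sum_i\|x_i(t)\|^2/y_i(t)$, with $\Phi(0)=0$. Column stochasticity gives $\sum_ix_i(T)=\sum_ap_a$ and $\sum_iy_i(T)\le mT$. By the Cauchy–Schwarz inequality, the last term of (7) is at most $\Phi(T)$.

For $t\ge2$, the same inequality and $r_i(t)\ge c_i(t)$ give

$$\|w_i(t)\|^2\le\big(y_i(t)-c_i(t)\big)\sum_kA_{ik}(t-1)\frac{\|x_k(t-1)\|^2}{y_k(t-1)}.$$

Since $w_i(1)=0$, it follows that for all $t\ge1$,

$$\sum_i\frac{\|w_i(t)\|^2}{y_i(t)-c_i(t)}\le\Phi(t-1).\tag{8}$$

Now fix an event and drop its indices. Put $\nu=1/\alpha$, $\beta=1/(1+\mu\alpha)$, and $v=w/(y-c)$. Then

$$z=\beta v,\qquad \nu-c=\nu\beta,\qquad(\nu+\mu)\beta=\nu.$$

We have $x=(y-\nu)v+(\nu\beta v+p)$, with $y\ge\nu$. Convexity of the squared norm therefore gives

$$\frac{\|x\|^2}y\le(y-\nu)\|v\|^2+\alpha\|\nu\beta v+p\|^2=(y-\nu+\nu\beta^2)\|v\|^2+2p^\top z+\alpha\|p\|^2.$$

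Adding $\mu\|z\|^2-2p^\top z$, and using $y-\nu+(\nu+\mu)\beta^2=y-c$, we obtain

$$\mu\|z\|^2-2p^\top z+\frac{\|x\|^2}y\le\frac{\|w\|^2}{y-c}+\alpha\|p\|^2.$$

Sum this over the agents and apply (8). The values of $\Phi$ telescope over $t$, and (7) gives the claim. ∎

**Lemma 5.4:** *If $\alpha$ is feasible for (5), then there are injections and matrices that, together with $\alpha$, are admissible.*

*Proof:* Form a digraph with vertices $o,o'$ and two vertices $a^-,a^+$ for each event. Its arcs are:

- $o\to a^-$, with lower bound $c_a$;
- $a^-\to a^+$, with lower bound $1/\alpha_a$;
- $a^+\to b^-$ whenever $a\to b$;
- $a^+\to o'$ for each event $a$ of round $T$;
- $o'\to o$, with capacity $mT$.

All other lower bounds are zero, and all other capacities are infinite.

Hoffman's condition needs checking only for nonempty proper sets $X$ that no arc of infinite capacity enters. Such a set contains $o$ and omits $o'$, so the capacity entering it is $mT$. The set $P=\{a:a^-\in X\}$ is either empty or a past. If $a^-\in X$ and $a^+\notin X$, then no successor of $a$ lies in $P$, so $a\in\partial P$. The lower bounds leaving $X$ thus sum to at most $F_P(\alpha)\le mT$ if $P$ is a past, and to $\sum_ac_a\le mT$ if $P$ is empty.

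A feasible circulation therefore exists. Let $r_a$ be its value on $o\to a^-$, and $y_a$ its value on $a^-\to a^+$. For $t<T$, let $A_{ik}(t)$ be the fraction of $y_k(t)$ that is sent to $(i,t+1)^-$. Flow conservation gives the recursion for $y$ in (3), and the bounds give (4). ∎

**Lemma 5.5:** *If $d\ge nT$, then there is a finitely supported distribution on cost sequences of the form in Theorem 5.2(ii) under which every algorithm has $\mathbb E\,R(T)\ge V(T)$.*

*Proof:* Let $\alpha$ solve (5), and put

$$\gamma_{a,P}=\begin{cases}0,&a\in P\setminus\partial P,\\ 1/\alpha_a,&a\in\partial P,\\ c_a,&a\notin P.\end{cases}$$

Then $F_P(\alpha)=\sum_a\gamma_{a,P}$ and $\partial F_P/\partial\alpha_a=-\gamma_{a,P}^2$. The Karush–Kuhn–Tucker conditions give multipliers $\omega_P\ge0$ such that

$$\sum_P\omega_P\gamma_{a,P}^2=L_a^2\ \text{ for all }a,\qquad\sum_a\gamma_{a,P}=mT\ \text{ whenever }\omega_P>0.\tag{9}$$

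By Carathéodory's theorem for cones, we may assume that at most $nT$ multipliers are positive. From now on, $P$ ranges over the corresponding pasts.

Choose orthonormal vectors $e_P\in\mathbb R^d$ and independent uniform signs $\xi_P$, and set

$$p_a=\sum_P\gamma_{a,P}\sqrt{\omega_P}\,\xi_Pe_P,\qquad f_a(z)=\tfrac{\mu_a}2\|z\|^2-p_a^\top z.$$

By (9), $\|p_a\|=L_a$. Up to an additive constant, which does not affect the regret, $f_a$ has the required form. Again by (9), $\sum_ap_a=mT\sum_P\sqrt{\omega_P}\,\xi_Pe_P$. Consequently

$$\min_z\sum_af_a(z)=-\frac{mT}2\sum_P\omega_P.\tag{10}$$

If $a\in P$ and $b\prec a$, then $b\in P\setminus\partial P$, so $f_b$ does not involve $\xi_P$. Hence $z_a$ is a function of the seed and of the signs $\xi_P$ with $a\notin P$. Condition on these variables and minimize the resulting quadratic in $z_a$. This gives

$$\mathbb E\,f_a(z_a)\ge-\frac1{2\mu_a}\sum_{P\not\ni a}\omega_P\gamma_{a,P}^2.\tag{11}$$

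Combining (9), (10), and (11), we obtain

$$2\,\mathbb E\,R(T)\ge\sum_P\omega_P\Big(\sum_a\gamma_{a,P}-\sum_{a\notin P}\frac{\gamma_{a,P}^2}{\mu_a}\Big).$$

For $a\in P$ we have $\gamma_{a,P}=\alpha_a\gamma_{a,P}^2$. For $a\notin P$ we have $1/\gamma_{a,P}=\alpha_a+1/\mu_a$, and so $\gamma_{a,P}-\gamma_{a,P}^2/\mu_a=\alpha_a\gamma_{a,P}^2$. The right-hand side therefore equals

$$\sum_a\alpha_a\sum_P\omega_P\gamma_{a,P}^2=\sum_a\alpha_aL_a^2=2V(T).\qquad∎$$

*Proof of Theorem 5.2:* Part (i) follows by applying Lemmas 5.4 and 5.3 to a solution of (5). Part (ii) follows from part (i) and Lemma 5.5. ∎

### B. Dependency of the minimax regret on the network

We first evaluate the program in two cases. Let $U(T)$ denote its value for a single agent with $\mu_1=L_1=1$.

**Corollary 5.6:** *(i) If all the ratios $\ell_i$ are equal, then $V(T)=\frac{L^2}mU(T)$ for every graph sequence and every $T$.*

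*(ii) For arbitrary ratios and every $B$-strongly connected sequence,*

$$V(T)=\frac{L^2}{2m}\big(\ln T-\ln\ln T\big)+O(1).$$

Thus, for $d\ge nT$, communication is of no use for the worst-case network regret of identical agents. For heterogeneous agents, the topology of a uniformly strongly connected sequence affects only the bounded term.

*Proof:* Let $P_t$ be the past consisting of all events up to round $t$.

(i) If $(\beta_t)$ is feasible for the single-agent program, put $\alpha_i(t)=\beta_t/\mu_i$. Agent $i$ then contributes at most $\mu_iT$ to each $F_P$, so $\alpha$ is feasible. Conversely, if $\alpha$ is feasible, put $\beta_t=\sum_i\mu_i^2\alpha_i(t)/m$. Jensen's inequality, applied to $F_{P_t}$ with the weights $\mu_i/m$, shows that $(\beta_t)$ is feasible. In both directions, $\sum_iL_i^2\alpha_i(t)=(L^2/m)\beta_t$.

(ii) The rates of isolated agents show that $V(T)=O(\ln T)$. An optimal $\alpha$ therefore satisfies

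$$D:=\sum_a(\mu_a-c_a)\le\sum_a\mu_a^2\alpha_a=O(\ln T).$$

The constraint (6) for $P_t$ gives $\sum_i1/\alpha_i(t)\le mt+D$. By the Cauchy–Schwarz inequality, $\sum_iL_i^2\alpha_i(t)\ge L^2/(mt+D)$. Summing over $t$ proves the lower bound.

For the upper bound, put $\nu_i=mL_i/L$, $\kappa=\mu_1^2/(2m\nu_1)$, and

$$\frac1{\alpha_i(t)}=\nu_i\psi(t),\qquad\psi(t)=\max\{t-nB,\ \kappa\ln T\}.$$

Let $t$ be the last round that occurs in a past $P$. The left side of (6) is at most $m\psi(t)$.

If $t-nB\ge\kappa\ln T$, then (2) gives $\mu(P)\ge m(t-nB)=m\psi(t)$. Otherwise, the events $(1,s)$ with $s\ge nB+\kappa\ln T$ lie outside $P$. Their contribution to the correction in (6) is

$$\sum_s\frac{\mu_1^2}{\mu_1+\nu_1(s-nB)}=\frac{\mu_1^2}{\nu_1}\ln T-O(\ln\ln T),$$

which exceeds $m\kappa\ln T=m\psi(t)$ for large $T$. Thus $\alpha$ is feasible for large $T$. Its objective value is $\frac{L^2}{2m}\sum_t1/\psi(t)$, which has the stated expansion. ∎

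We now turn to fixed dimension and to networks that need not be strongly connected. Say that $k$ is *upstream* of $i$ if $k=i$, or if there is a path from $k$ to $i$ using only edges that occur in infinitely many rounds. Let $\sigma\in\mathbb R^n$ be the isotonic regression [14] of the ratios $\ell_i$, that is, the solution of

$$\min_\sigma\ \frac12\sum_i\mu_i(\sigma_i-\ell_i)^2\quad\text{subject to }\sigma_k\ge\sigma_i\text{ whenever }k\text{ is upstream of }i.\tag{12}$$

Let $\tau(t)$ be the least $\tau\ge0$ such that $(k,t-\tau)\preceq(i,t)$ whenever $k$ is upstream of $i$. If there is no such $\tau<t$, put $\tau(t)=t$. This delay is bounded for fixed graphs and for $B$-strongly connected sequences.

**Theorem 5.7: (Leading coefficient in every dimension):** *Let $d\ge1$, and let the costs satisfy Assumption 5.1.*

*(i) For every graph sequence, $R^*(T)\ge\frac12\sum_i\mu_i\sigma_i^2\,\ln T-O(\ln\ln T)$.*

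*(ii) If $\tau(t)=o(t)$, then $R^*(T)=\big(\frac12\sum_i\mu_i\sigma_i^2+o(1)\big)\ln T$.*

*(iii) If at most $K$ of the first $T$ rounds contain an edge between distinct agents, then*

$$R^*(T)\ge\sum_i\frac{L_i^2}{2\mu_i}\,\ln T-O(K+\ln\ln T),$$

*with a constant that depends only on the $L_i$ and $\mu_i$.*

If every agent is upstream of every other, then $\sigma_i=L/m$, and the coefficient in (ii) is $L^2/(2m)$. This is the case when the graph is complete in the rounds $\lceil e^{k/\ln k}\rceil$, $k\ge2$, and has only self-loops otherwise. So $O(\ln T\,\ln\ln T)$ rounds of communication suffice for the full gain, while by (iii), $o(\ln T)$ rounds give no gain in the coefficient.

The lower bounds rest on the following scalar construction. Let $\theta$ be as in (1), and fix numbers $s_i>0$ with $\eta<\min_i\min\{s_i,\ell_i\}$. Given $\theta$, let the sign vectors $(\xi_1(t),\dots,\xi_n(t))$ be independent over $t$, with $\mathbb E[\xi_i(t)\mid\theta]=\theta/s_i$. Let $\mathcal F_i(t)$ be generated by some of the signs of the rounds before $t$. Define

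$$M_i(t)=\mathbb E[\theta\mid\mathcal F_i(t)],\qquad v_i(t)=\mathbb E(\theta-M_i(t))^2,\qquad\kappa_i=\frac{\ell_i-\eta}{s_i+\eta},$$

$$q_i(t)=M_i(t)+\kappa_i\big(s_i\xi_i(t)-M_i(t)\big),\qquad f_i^t(z)=\tfrac{\mu_i}2\|z-q_i(t)e\|^2,\tag{13}$$

where $e$ is a fixed unit vector.

**Lemma 5.8:** *The costs (13) satisfy Assumption 5.1. If $z_i(t)$ is determined by $\mathcal F_i(t)$ and an independent seed, then*

$$\mathbb E\big[f_i^t(z_i(t))-f_i^t(\theta e)\big]\ge\mu_i\big(\kappa_i-\tfrac12\big)v_i(t).$$

*Proof:* We drop the indices. First, $|q|\le\eta+\kappa(s+\eta)=\ell$. Since $\mathbb E[s\xi\mid\theta,\mathcal F]=\theta$, we have $\mathbb E[q\mid\mathcal F]=M$ and $\mathbb E[(q-M)(\theta-M)]=\kappa v$. The decision $Me$ therefore minimizes the conditional expected cost, and

$$\mathbb E\big[(M-q)^2-(\theta-q)^2\big]=2\,\mathbb E[(q-M)(\theta-M)]-v=(2\kappa-1)v.\qquad∎$$

*Proof of Theorem 5.7:* The optimality conditions for (12) give numbers $\varphi_{ki}\ge0$ such that

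$$\mu_i\sigma_i-L_i=\sum_j\varphi_{ij}-\sum_k\varphi_{ki},$$

where $\varphi_{ki}=0$ unless $k$ is upstream of $i$ and $\sigma_k=\sigma_i$. Summing over a level set $S$ of $\sigma$, with common value $\sigma_S$, gives

$$\sum_{i\in S}L_i=\sigma_S\sum_{i\in S}\mu_i.\tag{14}$$

In particular, $\sigma>0$. Put $\nu_i=L_i/\sigma_i$. Then $\mu_i-\nu_i$ is the net outflow at $i$ of the flow $\varphi_{ki}/\sigma_k$. No flow enters a set $W$ that contains every agent upstream of its members. For such a set,

$$\sum_{i\in W}\nu_i\le\sum_{i\in W}\mu_i.\tag{15}$$

(i) Take $\eta=1/\ln T$ with $T$ large, and $s_i=\sigma_i$. Let $\Lambda_1<\Lambda_2<\cdots$ be the distinct values of $\sigma$. In each round, draw a sign with mean $\theta/\Lambda_1$ for the first level. Obtain the sign of level $b+1$ by multiplying that of level $b$ by an independent sign with mean $\Lambda_b/\Lambda_{b+1}$. Every agent receives the sign of its level.

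Let $\mathcal F_i(t)$ be generated by the signs $\xi_k(s)$ with $s<t$ and $\sigma_k\ge\sigma_i$. Choose $t_0$ so that every edge occurring after round $t_0$ occurs infinitely often. Use the costs (13) for $t>t_0$, and use $q_i(t)=0$ for $t\le t_0$.

If $(k,s)\prec(i,t)$ and $s>t_0$, then $k$ is upstream of $i$, so $\sigma_k\ge\sigma_i$. Hence $q_k(s)$ is $\mathcal F_i(t)$-measurable, and Lemma 5.8 applies for $t>t_0$. The first $t_0$ rounds contribute at least $-mt_0\eta^2/2$ to the regret against $\theta e$.

The signs of higher levels are obtained from $\xi_i$ by multipliers independent of $\theta$, so they add no Fisher information. By (1),

$$\sum_{t=t_0+1}^Tv_i(t)\ge\sum_{t=t_0+1}^T\frac1{t/(\sigma_i^2-\eta^2)+\pi^2/\eta^2}=\sigma_i^2\ln T-O(\ln\ln T).$$

The quantity $v_i(t)$ is the same for all agents of a level set $S$. Moreover, (14) gives

$$\sum_{i\in S}\mu_i\big(\kappa_i-\tfrac12\big)=\frac12\sum_{i\in S}\mu_i-O(\eta),$$

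which is positive for large $T$. Summing over the level sets proves (i).

(ii) Let $P$ be a past, and write its frontier events as $(i,t_i)$. For $s\ge1$, let $W_s$ be the set of agents upstream of some frontier agent $i$ with $t_i-\tau(t_i)\ge s$. Then $(k,s)\in P$ for all $k\in W_s$. By (15),

$$\sum_{(i,t_i)\in\partial P}\nu_i\big(t_i-\tau(t_i)\big)\le\sum_{s\ge1}\sum_{k\in W_s}\nu_k\le\sum_{s\ge1}\sum_{k\in W_s}\mu_k\le\mu(P).$$

We also have $\sum_{\partial P}\mu_it_i\le\mu(P)$. For every $\epsilon\in(0,1)$, the rates

$$\frac1{\alpha_i(t)}=(1-\epsilon)\nu_i\big(t-\tau(t)\big)+\epsilon\mu_it$$

therefore satisfy (6). Theorem 5.2(i) and (14) give

$$\limsup_{T\to\infty}\frac{R^*(T)}{\ln T}\le\frac1{2(1-\epsilon)}\sum_i\frac{L_i^2}{\nu_i}=\frac1{2(1-\epsilon)}\sum_i\mu_i\sigma_i^2.$$

Let $\epsilon\to0$, and combine with (i).

(iii) Take $\eta=1/\ln T$ and $s_i=\ell_i$, and let the signs of different agents be independent given $\theta$. Let $b(t)$ be the last round before $t$ that contains an edge between distinct agents, with $b(t)=0$ if there is none. Let $\mathcal F_i(t)$ be generated by all signs up to round $b(t)$ and by the signs of agent $i$ before round $t$. Every cost available at $(i,t)$ is $\mathcal F_i(t)$-measurable, so Lemma 5.8 applies, with $\kappa_i=1-O(\eta)$.

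For large $T$, the Fisher information of $\mathcal F_i(t)$ is at most $(t+\Lambda b(t))/(\ell_i^2-\eta^2)$, where $\Lambda>0$ depends only on the ratios $\ell_k$. With $J=\pi^2\ell_i^2/\eta^2$, inequality (1) gives

$$v_i(t)\ge\frac{\ell_i^2-\eta^2}{t+J+\Lambda b(t)}.$$

For each of the at most $K$ positive values $b$ of $b(t)$,

$$\sum_{t>b}\Big(\frac1{t+J}-\frac1{t+J+\Lambda b}\Big)\le\int_b^\infty\Big(\frac1t-\frac1{t+\Lambda b}\Big)dt=\ln(1+\Lambda).$$

It follows that $\sum_{t\le T}v_i(t)\ge\ell_i^2\ln T-O(K+\ln\ln T)$. Summing over the agents proves (iii). ∎

### C. Unknown graph sequences

The parameters in Theorem 5.2 depend on the future of the network. On $B$-strongly connected sequences, the optimal coefficient can be reached by a local rule.

Fix $\epsilon\in[0,1)$, and put $\nu_i=mL_i/L$. Run (3) with $r_i(t)=\mu_i$ and $\alpha_i(t)=1/y_i(t)$. Agent $i$ keeps a *reserve* $(1-\epsilon)\nu_it$ and splits its *surplus*

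$$u_i(t)=\big(y_i(t)-(1-\epsilon)\nu_it\big)^+$$

equally among its out-neighbours, itself included. That is,

$$A_{ki}(t)=\frac{u_i(t)}{y_i(t)\,d_i^{\rm out}(t)}\quad\text{for }(i,k)\in\mathcal E(t),\ k\ne i,\tag{16}$$

and the rest of column $i$ lies on the diagonal. Without a reserve, these would be the weights used in [1], [3]. The rule resembles the divisible sandpile of [15]. Agent $i$ needs only its out-degree, the round number, $L_i$, $\mu_i$, and the ratio $L/m$.

**Theorem 5.9: (Optimal coefficient with local information):** *Under Assumption 5.1, on every $B$-strongly connected sequence and in every dimension, the weights (16) guarantee*

$$R(T)\le\frac{L^2}{2(1-\epsilon)m}\ln T+O(1).$$

*If $\epsilon>0$, then also $R^j(T)=O(\ln T)$ for every agent $j$. The implied constants depend only on $n$, $B$, $\epsilon$, and the $L_i$ and $\mu_i$.*

Our bounds on these implied constants are exponential in $nB$. By Theorem 5.7(i), the coefficient obtained for $\epsilon=0$ cannot be improved.

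*Proof:* Lemma A.1 in the Appendix gives $y_i(t)\ge(1-\epsilon)\nu_it-O(1)$, and we always have $y_i(t)\ge\mu_i$. Since $\sum_iL_i^2/\nu_i=L^2/m$, the first claim follows from Lemma 5.3.

Let $\ell=\max_i\ell_i$, and let $p_i(t)$ be as in the proof of Lemma 5.3. Induction on $t$ gives $\|x_i(t)\|\le\ell y_i(t)$ and $\|z_i(t)\|\le\ell$. The numbers

$$Q_{ik}(t)=\frac{A_{ik}(t)\,y_k(t)}{y_i(t+1)-\mu_i}$$

form a row stochastic matrix. We have $x_k=y_kz_k+p_k$, and $y_i(t)$ is bounded below by a positive multiple of $t$. Hence (3) gives

$$z_i(t+1)=\sum_kQ_{ik}(t)z_k(t)+O(1/t).$$

For every edge $(k,i)\in\mathcal E(t)$, self-loops included, $Q_{ik}(t)\ge u_k(t)/(nmt)$. If $\epsilon>0$, Lemma A.1 bounds this below by a constant $c>0$ for all large $t$. By (2), a product of $nB$ consecutive such matrices has all entries at least $c^{nB}$. The diameter $D(t)=\max_{i,k}\|z_i(t)-z_k(t)\|$ therefore satisfies

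$$D(t+nB)\le(1-c^{nB})D(t)+O(1/t)$$

for large $t$, and so $D(t)=O(1/t)$. Each $f_i^t$ is $(L_i+\mu_i\ell)$-Lipschitz on the ball of radius $\ell$ about the origin. Thus $R^j(T)-R(T)\le(L+m\ell)\sum_{t\le T}D(t)=O(\ln T)$. ∎

**Remark 5.10: (Costs with bounded subgradients):** The analysis in [1] uses two properties of the costs: strong convexity on a convex set containing the decisions and the minimizer, and a bound $\|g_i(t)\|\le L_i$. The network regret bound of Theorem 5.9 also holds under these hypotheses, provided that the decision in (3) is replaced by $z_i(t)=w_i(t)/(y_i(t)-\mu_i)$, with $z_i(1)=0$.

To see this, let $z^*$ be the minimizer and drop the indices. Now $x/y=z-g/y$, and strong convexity gives

$$2\big(f(z)-f(z^*)\big)\le2g^\top(z-z^*)-\mu\|z-z^*\|^2=(y-\mu)\|z-z^*\|^2-y\|x/y-z^*\|^2+\|g\|^2/y.$$

By convexity of the squared norm and column stochasticity,

$$\sum_i\big(y_i(t+1)-\mu_i\big)\|z_i(t+1)-z^*\|^2\le\sum_ky_k(t)\,\|x_k(t)/y_k(t)-z^*\|^2.$$

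Since $y_i(1)=\mu_i$, the sum telescopes to $R(T)\le\sum_aL_a^2/(2y_a)$. The weights $y_a$ are unchanged, which proves the claim.

Conversely, suppose that the decisions and the benchmark are confined to a ball of radius $\rho<\min_i\ell_i$ about the origin, on which the costs must be $\mu_i$-strongly convex and $L_i$-Lipschitz. The costs (13), built with $L_i-\mu_i\rho$ in place of $L_i$, meet this requirement, and $\theta e$ lies in the ball for large $T$. So the lower bounds of Theorem 5.7 hold with this replacement.

## VI. SENSOR NETWORKS

Consider the scalar estimation problem of [1, Section VI]. Sensor $i$ has a gain $P_i\ne0$, receives readings with $|q_i^t|\le Q_i$, and pays $\frac12(q_i^t-P_iz)^2$. Here $\mu_i=P_i^2$ and $L_i=|P_i|Q_i$. The hard costs (13) are of this form, so Theorem 5.7 gives the minimax coefficients for the estimation problem itself. They are

$$\frac12\sum_iQ_i^2\quad\text{for isolated sensors},\qquad\frac{\big(\sum_i|P_i|Q_i\big)^2}{2\sum_iP_i^2}\quad\text{for }B\text{-strongly connected sensors}.$$

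We give three examples with unit gains.

1) *Identical sensors:* If all the $Q_i$ are equal, the two coefficients coincide. To leading order, communication cannot reduce the worst-case network regret.

2) *One noisy sensor:* Let $Q_1=n$, and let $Q_i=1$ for the other sensors. Isolation gives the coefficient $(n^2+n-1)/2$. Every $B$-strongly connected sequence gives $(2n-1)^2/(2n)<2n$.

3) *A one-way link:* Let $n=2$, $Q_1=1$, and $Q_2=9$. With the single link $1\to2$, we have $\sigma=(5,5)$ and the coefficient is $25$, the same as with links in both directions. With the single link $2\to1$, we have $\sigma=(1,9)$ and the coefficient is $41$, the same as with no link. Only the link from the quiet sensor to the noisy one helps.

## VII. CONCLUSIONS AND FUTURE WORK

For quadratically regularized Lipschitz costs, we have identified the minimax network regret of every known sequence of digraphs, in dimension at least $nT$, with the value of a convex program. The program's solution gives an optimal push-sum algorithm, and its multipliers give the worst-case costs. On uniformly strongly connected sequences, in every dimension, the optimal coefficient of $\ln T$ is $L^2/(2\sum_i\mu_i)$. With equal curvatures this is the summand $L^2/(2n\mu)$ in the bound of [1], and the other terms of that bound that grow with $T$ can be avoided.

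We have not determined the exact finite-horizon value in dimension below $nT$. Two further questions remain open. One is the cost of not knowing a network that fails to be strongly connected. The other is whether the optimal network coefficient, with no loss in $\epsilon$, is compatible with $O(\ln T)$ individual regret on all uniformly strongly connected sequences.

## APPENDIX

We show that the rule (16) keeps every reserve full up to a bounded amount. Put $N=nB$ and $\chi=n^{-N}$.

**Lemma A.1:** *On a $B$-strongly connected sequence, the rule (16) gives, for all $i$ and $t\ge1$,*

$$y_i(t)\ge(1-\epsilon)\nu_it-\frac{mN}\chi,\qquad u_i(t+N)\ge\chi\epsilon mt-\frac{2mN}\chi.$$

*Proof:* Define the deficits $\delta_i(t)=((1-\epsilon)\nu_it-y_i(t))^+$. Put $\Delta(t)=\sum_i\delta_i(t)$ and $E(t)=\sum_iu_i(t)$. Since $\sum_iy_i(t)=mt$ and $\sum_i\nu_i=m$, we have

$$E(t)=\Delta(t)+\epsilon mt.$$

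Let $\bar A(t)$ be the column stochastic matrix with $\bar A_{ik}(t)=1/d_k^{\rm out}(t)$ for $(k,i)\in\mathcal E(t)$. By (2), every entry of a product of $N$ consecutive such matrices is at least $\chi$. With $b_i=\mu_i-(1-\epsilon)\nu_i\ge-\nu_i$, the recursion for $y$ reads

$$u_i(t+1)-\delta_i(t+1)=(\bar A(t)u(t))_i-(\delta_i(t)-b_i).$$

Let $\zeta_i(t)=\min\{(\bar A(t)u(t))_i,\ (\delta_i(t)-b_i)^+\}$ be the surplus absorbed by the deficit of agent $i$. Taking positive and negative parts gives

$$\delta_i(t+1)\le\delta_i(t)+\nu_i-\zeta_i(t),\qquad u_i(t+1)\ge(\bar A(t)u(t))_i-\zeta_i(t).$$

Let $Z$ be the total amount absorbed in rounds $t,\dots,t+N-1$. Products of column stochastic matrices have entries at most one, so iterating these inequalities gives

$$\Delta(t+N)\le\Delta(t)+mN-Z,\qquad u_i(t+N)\ge\chi E(t)-Z\ \text{ for all }i.\tag{17}$$

If $Z<\chi E(t)$, then every agent has a positive surplus at time $t+N$, and $\Delta(t+N)=0$. Otherwise $Z\ge\chi\Delta(t)$. In both cases,

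$$\Delta(t+N)\le(1-\chi)\Delta(t)+mN.$$

For $t\le N$ we have $\Delta(t)\le mt\le mN$. Induction now gives $\Delta(t)\le mN/\chi$ for all $t$, which proves the first claim. The first inequality of (17) then gives $Z\le2mN/\chi$, and the second gives the remaining claim. ∎
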